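\documentclass[11pt]{article}
\usepackage{times}
\usepackage{amssymb}
\usepackage{amsmath}

\newtheorem{theorem}{Theorem}

\newcommand{\inter}[2]{\ensuremath{[#1\!:\!#2]}}
\newcommand{\epsopt}{\ensuremath{\epsilon_\mathrm{opt}}}
\newcommand{\Split}{\textsf{Split}}

\begin{document}

\begin{center}
\textbf{\Large $\mathbf{L_\infty}$ Approximation by $\mathbf{b}$ Steps from $\mathbf{O(b\log^3 n)}$ Interval Errors}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\subsubsection*{Abstract}
An optimal $L_\infty$ $b$-step approximation of $n$ data points can be found by searching the matrix whose $(i,j)$ entry is the error of making points $i,\ldots,j$ a single step.
We ask how few of its entries need to be evaluated.
A deterministic algorithm is given which evaluates $O(b\log 2b\,\log^2 n)$ entries, using only comparisons and the monotonicity of the matrix.
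Hence, after $O(n\log n)$ preprocessing of weighted real data, an optimal $b$-step approximation of any interval of the data, for any $b$, can be found in $O(b\log^3 n)$ time.
For sorted unweighted points on a line, an optimal $k$-center can be found in $O(k\log 2k\,\log^2 n)$ time without preprocessing.
We also show that a deterministic algorithm which works for every monotone matrix must evaluate $\Omega(b\log^2 n/\log\log n)$ entries when $n^\gamma\le b\le n^{1-\gamma}$, for fixed $\gamma>0$.

\medskip
\noindent
\textbf{Keywords}: step function approximation; variable width histogram; $k$-center; range query; search in a sorted matrix; adversary argument

\section{Introduction}

Step functions are used to summarize data, and often the same data is summarized many times, over different ranges and with different numbers of steps.
Let \inter{i}{j} denote the integers $i,\ldots,j$, and let the data be $(y_i,w_i)$, $i\in\inter{1}{n}$, with real values $y_i$ and positive real weights $w_i$.
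A \textit{$b$-step function} is constant on each part of a partition of \inter{1}{n} into at most $b$ intervals.
It is an \textit{optimal $b$-step approximation} if it minimizes $\max_i w_i|f_i-y_i|$ among all such functions $f$.
Throughout, $n\ge 2$, $1\le b\le n$, and arithmetic operations and comparisons take unit time.

Let $E(i,j)$ be the least error of a constant on \inter{i}{j}, with $E(i,j)=0$ for $i>j$.
This matrix is \textit{monotone}: its entries are nonnegative, and enlarging an interval cannot decrease its entry.
The optimal error \epsopt\ is the minimum, over partitions into at most $b$ intervals, of the largest entry of a part.
This definition makes sense for any monotone matrix.
For example, if $E(i,j)$ is a sum of nonnegative loads then it is the problem of dividing a chain of tasks among $b$ processors.

Stout~\cite{Stout} finds an optimal $b$-step approximation in $\Theta(n+\log n\cdot b(1+\log n/b))$ time.
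The second term pays for $\Theta(\log n)$ feasibility tests, each deciding whether a given $\epsilon$ is at least \epsopt.
The first pays for processing the data, but also for the search, which evaluates $\Theta(n)$ entries of $E$ in order to choose the values to test~\cite{FredericksonJohnson}.
The data only has to be read once, while the search is repeated for every range and every $b$.
How many entries does the search really need?

Two kinds of bounds are known.
Frederickson's method uses $O(n)$ entries~\cite{FournierVigneron,FredericksonZhou}.
Locating the ends of the steps one at a time uses $O(b^2\log^2 n)$ entries~\cite{GuhaShim,Nicol,Tatti}, which was refined to $O(b^2\log^2(n/b))$ in~\cite{ChenWang}.
This quadratic dependence also appears in algorithms for the $k$-center problem on a line~\cite{ChenLiWang} and in the $O(\min\{k^2\log^2 n,\,3^k\log n\})$ time for $k$-center range queries in~\cite{Abrahamsen}.
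For chains of tasks, Han, Narahari and Choi~\cite{Han} obtained $O(n+b^{1+\delta})$ time for every fixed $\delta>0$.
The exponent $1+\delta$ can be reached for any monotone matrix by applying the quadratic method recursively to groups of steps, but each level of that recursion costs a factor of $\log n$.
If the data consists of small integers then one can simply bisect on $\epsilon$.
For real data we know of no earlier search which uses $b\log^{O(1)}n$ entries for all $b$.

We give a search using $O(b\log 2b\,\log^2 n)$ entries.
We also show that, among deterministic algorithms for arbitrary monotone matrices, this is within a factor $O(\log n\log\log n)$ of optimal when $n^\gamma\le b\le n^{1-\gamma}$, for fixed $\gamma>0$.
In that setting the first term of Stout's bound can be removed from the search, at the cost of a factor $\log b$ in the second, while the second is necessary up to a factor of $\log\log n$.

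\section{$b$-Step Approximation From Few Entries} \label{sec:upper}

The algorithm has two parts:
\begin{enumerate}
\item Maintain bounds on \epsopt, and measure progress by the number of bits still unknown in the positions where the steps end.
\item Recursively find two errors such that testing them makes a prescribed amount of progress, whatever the outcomes of the tests.
\end{enumerate}
Ignoring whatever is already decided by the current error bounds is the principle behind the bounded envelopes in~\cite{Stout}, and bounds on the ends of the steps were used as a practical speedup in~\cite{PinarAykanat}.
The base case of our recursion is one probe of the quadratic method, which is a sequential form of parametric search~\cite{Megiddo}.
The new ingredient is the recursion in part 2, in which most candidate errors are followed for only a few steps.

A \textit{greedy step} is given $i$ and $\epsilon$ and finds the largest $j\in\inter{i}{n}$ with $E(i+1,j)\le\epsilon$, or, in its strict form, with $E(i+1,j)<\epsilon$.
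We prove the following.

\begin{theorem} \label{thm:search}
For any monotone $n\times n$ matrix $E$ and any $b$, one can deterministically find \epsopt\ and an optimal partition using $O(b\log 2b\,\log n)$ greedy steps and $O(b\log n)$ further evaluations of entries.
The remaining work takes $O(b\log 2b\,\log n)$ time and $O(b)$ space.
In particular, $O(b\log 2b\,\log^2 n)$ evaluations and comparisons of entries suffice.
\end{theorem}

\begin{theorem} \label{thm:queries}
Weighted data can be preprocessed in $O(n\log n)$ time and space so that, given any interval and any $b$, an optimal $b$-step approximation of the data in that interval can be found in $O(b\log^3 n)$ time.
For unweighted data the bounds are $O(n)$ and $O(b\log 2b\,\log^2 n)$, respectively, and if in addition $y_1\le\ldots\le y_n$ then no preprocessing is needed.
\end{theorem}

When the values are in sorted order, the step values of an optimal $k$-step approximation form an optimal weighted $k$-center of the points $y_i$~\cite{ChenLiWang,Stout}.
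Thus Theorem~\ref{thm:queries}, with $b=k$, also applies to the $k$-center problem on a line and to its range queries.

\subsection{Cuts and Brackets} \label{sec:brackets}

For $\epsilon\ge 0$ let $g_0(\epsilon)=0$, and for $t\in\inter{1}{b}$ let $g_t(\epsilon)$ be the result of a greedy step from $g_{t-1}(\epsilon)$.
We call this the position of \textit{cut} $t$.
For $0<\epsilon\le\infty$ define $g_t(\epsilon^-)$ in the same way, using strict steps.
Since $E$ is monotone, the result of a greedy step is nondecreasing in both its starting point and $\epsilon$.
By induction on $t$,
\begin{equation} \label{eq:monotone}
g_t(\alpha)\;\le\; g_t(\beta^-)\;\le\; g_t(\beta) \qquad\mbox{whenever } 0\le\alpha<\beta .
\end{equation}
The same induction shows that no $t$ intervals with entries $\le\epsilon$ partition a prefix longer than $g_t(\epsilon)$.
Hence $\epsilon$ is \textit{feasible}, meaning $\epsilon\ge\epsopt$, iff $g_b(\epsilon)=n$.

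A \textit{bracket} is a range of errors $I=[\alpha,\beta)$ with $0\le\alpha<\beta\le\infty$.
The \textit{width} of cut $t$ is $W_t(I)=g_t(\beta^-)-g_t(\alpha)$.
The cut is \textit{open} for $I$ if its width is positive, and otherwise is \textit{closed}.
Cut 0 is always closed.
The \textit{potential} of $I$ is
\[
\Phi(I)=\sum_{t=1}^{b}\big\lceil \lg (W_t(I)+1)\big\rceil ,
\]
the total number of binary digits in the widths.
Thus $0\le\Phi(I)\le b\lceil\lg(n+1)\rceil$.

If $J\subseteq I$ is a bracket then (\ref{eq:monotone}) gives $W_t(J)\le W_t(I)$ for every $t$.
Say that $J$ \textit{halves} an open cut $t$ of $I$ if $W_t(J)\le\lfloor W_t(I)/2\rfloor$.
This removes at least one digit, so
\begin{equation} \label{eq:drop}
\mbox{if $J$ halves $s$ open cuts of $I$ then } \Phi(J)\le\Phi(I)-s .
\end{equation}
The \textit{midpoint} of an open cut $t$ of $I$ is $m_t=g_t(\alpha)+\lfloor W_t(I)/2\rfloor$.
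For $\alpha<v<\beta$,
\begin{equation} \label{eq:halve}
\mbox{$[\alpha,v)$ halves cut $t$ if $g_t(v^-)\le m_t$,} \qquad
\mbox{$[v,\beta)$ halves cut $t$ if $g_t(v)>m_t$.}
\end{equation}
The second statement uses $W-\lfloor W/2\rfloor-1\le\lfloor W/2\rfloor$.

Let $T$ consist of the first few open cuts of $I$.
The \textit{record} of $I$ on $T$ lists $t$, $g_{t-1}(\alpha)$, $g_t(\alpha)$ and $g_t(\beta^-)$ for each $t\in T$.
Given this record and $\alpha<v<\beta$, we can \textit{trace} $v$ through $T$, that is, compute $g_t(v)$ and $g_t(v^-)$ for all $t\in T$, using $2|T|$ greedy steps.
To do so, go through $T$ in increasing order.
If $t-1\in T$ then its positions have just been computed.
Otherwise cut $t-1$ is closed, and by (\ref{eq:monotone}) both of its positions equal $g_{t-1}(\alpha)$.
Closed cuts therefore cost nothing.
The trace also supplies the corresponding numbers for $[\alpha,v)$ and $[v,\beta)$ at every $t\in T$.

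\subsection{Splitting a Bracket} \label{sec:split}

Let $s$ be a power of 2, let $I=[\alpha,\beta)$ have at least $2s-1$ open cuts, and let $T$ be the first $2s-1$ of them.
The procedure $\Split(I,s)$ in Figure~\ref{fig:split} is given the record of $I$ on $T$.
It returns $p$ and $q$, with $\alpha\le p\le q\le\beta$, such that
\begin{equation} \label{eq:split}
\mbox{each nonempty piece among $[\alpha,p)$, $[p,q)$, $[q,\beta)$ has potential at most $\Phi(I)-s$.}
\end{equation}
It does not depend on where \epsopt\ is, and \epsopt\ need not lie in $I$.

Call $v\in(\alpha,\beta)$ \textit{low} if $g_t(v)\le m_t$ for at least $s$ cuts $t\in T$.
Otherwise $g_t(v)>m_t$ for at least $s$ of them, and $v$ is \textit{high}.
These terms always refer to the $T$ and midpoints of the current call.
The procedure moves $p$ and $q$ toward the boundary between low and high values, but does not try to reach it.
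It stops once the middle piece is guaranteed as large a decrease in potential as the outer pieces.
This is why two recursive calls suffice.

\begin{figure}
{\sf\small
\begin{tabbing}
\hspace*{0.3in}\=\hspace*{0.25in}\=\hspace*{0.25in}\=\hspace*{0.25in}\=\hspace*{0.25in}\=\kill
\> Split($[\alpha,\beta)$, $s$)\\
\>\> $T$ = the first $2s-1$ open cuts of $[\alpha,\beta)$, with midpoints $m_t$\\
\>\> if $s=1$ then, with $T=\{t\}$, set $v=E(g_{t-1}(\alpha)+1,\,m_t+1)$ and return $(v,v)$\\
\>\> $p=\alpha$, $q=\beta$\\
\>\> repeat twice\\
\>\>\> if at least $s$ cuts in $T$ are closed for $[p,q)$ then return $(p,q)$\\
\>\>\> $(p',q')$ = Split($[p,q)$, $s/2$)\\
\>\>\> for $v=p'$ and then $v=q'$, provided $p<v<q$\\
\>\>\>\> trace $v$ through $T$; if $v$ is low then $p=v$ else $q=v$\\
\>\> return $(p,q)$
\end{tabbing}
}
\vspace*{-0.15in}
\caption{Splitting a bracket so that every piece loses at least $s$ in potential} \label{fig:split}
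\hrulefill
\end{figure}

We prove (\ref{eq:split}) by induction on $s$.
For $s=1$, cut $t$ is the first open cut, so cut $t-1$ is at the same position $i$ throughout the bracket.
Since $g_t(\alpha)<m_t+1\le g_t(\beta^-)$, the entry $v=E(i+1,m_t+1)$ satisfies $\alpha<v<\beta$.
By its definition, $g_t(v^-)\le m_t<g_t(v)$.
By (\ref{eq:halve}) both $[\alpha,v)$ and $[v,\beta)$ halve cut $t$, and the middle piece is empty.

Now let $s>1$.
At all times $p<q$, either $p=\alpha$ or $p$ is low, and either $q=\beta$ or $q$ is high.
If $p$ is low then $g_t(p^-)\le g_t(p)\le m_t$ for $s$ cuts, so $[\alpha,p)$ halves these cuts.
If $q$ is high then $[q,\beta)$ halves $s$ cuts.
By (\ref{eq:drop}) the outer pieces satisfy (\ref{eq:split}) whenever the procedure returns.

It remains to consider $[p,q)$.
If the procedure returns from inside the loop then $[p,q)$ has closed, and hence halved, $s$ open cuts of $I$, which suffices.
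Otherwise, at each recursive call at least $s$ cuts in $T$ are open for $[p,q)$.
Every cut open for $[p,q)$ is open for $I$, so the first $2(s/2)-1=s-1$ open cuts of $[p,q)$ exist and lie in $T$.
Their record is available from the record of $I$ and the traces already made, so the recursive call is legitimate.
After $p'$ and $q'$ have been processed, neither is strictly between $p$ and $q$.
The new $[p,q)$ is therefore contained in one of the three pieces produced by the recursive call, and by induction its potential is at least $s/2$ less than that of the old $[p,q)$.
This happens twice, which proves (\ref{eq:split}).

Apart from its two recursive calls, a call with $s>1$ makes at most 4 traces, using fewer than $16s$ greedy steps and $O(s)$ other time and space.
Hence $\Split(I,s)$ uses at most $16s\lg s$ greedy steps, $s$ further evaluations, $O(s\log 2s)$ other time, and $O(s)$ space.

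\subsection{Determining the Optimal Error}

First compute $g_1(0),\ldots,g_b(0)$.
If 0 is feasible then $\epsopt=0$.
Otherwise start with $I=[0,\infty)$, noting that $g_t(\infty^-)=n$ for $t\ge1$.
We maintain a bracket $I=[\alpha,\beta)$ with $\alpha<\epsopt\le\beta$, along with its record on all of its open cuts.

If cut $b$ is closed then $g_b(\beta^-)=g_b(\alpha)<n$.
Every error less than $\beta$ is then infeasible, so $\epsopt=\beta$, and $b$ more greedy steps produce an optimal partition.

Otherwise let $r\ge1$ be the number of open cuts, and let $s$ be the largest power of 2 with $2s-1\le r$.
Note that $r<4s$ and $s\le b$.
Compute $(p,q)=\Split(I,s)$.
For $v=p$ and then $v=q$, provided $\alpha<v<\beta$, trace $v$ through all $r$ cuts.
Cut $b$ is among them, so this is a feasibility test.
Set $\beta=v$ if $v$ is feasible and $\alpha=v$ if it is not.
Finally, drop the newly closed cuts from the record.

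The new bracket lies in one of the three pieces, so this round lowers the potential by at least $s$.
It uses $O(s\log 2b)$ greedy steps and other time, and at most $s$ further evaluations.
The potential is never negative, so the values of $s$ over all rounds sum to at most $b\lceil\lg(n+1)\rceil$.
Since a greedy step can be done by binary search in a row of $E$, this completes the proof of Theorem~\ref{thm:search}.

\subsection{Greedy Steps and Entries for Weighted Data} \label{sec:data}

For an interval $S$ and $\epsilon\ge0$ let
\[
D_S(\epsilon)=\max_{i\in S}\,(y_i-\epsilon/w_i), \qquad U_S(\epsilon)=\min_{i\in S}\,(y_i+\epsilon/w_i).
\]
The constants with error $\le\epsilon$ on $S$ are those in $[D_S(\epsilon),U_S(\epsilon)]$.
The function $U_S-D_S$ is strictly increasing and vanishes at the error of $S$.
Thus that error is $\le\epsilon$ iff $D_S(\epsilon)\le U_S(\epsilon)$, and similarly for strict inequalities.

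As in~\cite{ChenWang,GuhaShim}, build a balanced binary tree on \inter{1}{n} and store the piecewise linear envelopes $D_S$ and $U_S$ at the node for $S$.
We keep the entire envelopes, since the bounded ones in~\cite{Stout} are specific to one range and one $b$.
Merging the children's envelopes builds the tree in $O(n\log n)$ time and space.

A greedy step from $i$ goes up the tree from leaf $i+1$ and then down, adding intervals from left to right as long as the largest $D_S(\epsilon)$ so far is at most (for a strict step, less than) the smallest $U_S(\epsilon)$.
It examines $O(\log n)$ nodes, each adjacent to an earlier one, and locates the same $\epsilon$ among the breakpoints stored at each.
Fractional cascading~\cite{ChazelleGuibas}, after preprocessing linear in the total size of the lists, does the first of these searches in $O(\log n)$ time and each later one in constant time.
Hence a greedy step takes $O(\log n)$ time.

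For exact entries we use a result of Chen and Wang~\cite{ChenWang} (see also~\cite[Section 3.1]{ChenLiWang}): a list of $O(n)$ upper half-planes can be preprocessed in $O(n\log n)$ time so that a lowest point in the intersection of any consecutive sublist is found in $O(\log^2 n)$ time.
For the half-planes $\epsilon\ge\pm w_i(z-y_i)$ in the $z$-$\epsilon$ plane, listed in order of $i$, the height of this point is an entry of $E$.

To answer a query, apply Theorem~\ref{thm:search} to the submatrix for the query interval, truncating greedy steps at its right end.
On each resulting step $S$ use the value $D_S(\epsopt)$.
The time is $O(b\log 2b\,\log n\cdot\log n+b\log n\cdot\log^2 n)=O(b\log^3 n)$.

For unweighted data each node needs only the minimum and maximum of its values.
The tree is then built in $O(n)$ time, and entries and greedy steps both take $O(\log n)$ time.
If the values are also sorted then $E(i,j)=(y_j-y_i)/2$ and no tree is needed.
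This completes the proof of Theorem~\ref{thm:queries}.

\section{A Lower Bound} \label{sec:lower}

By using doubling search for its greedy steps, a feasibility test evaluates only $O(b(1+\log n/b))$ entries.
When $b=\Theta(n)$, Frederickson's method finds \epsopt\ within the same bound.
This is impossible when both $b$ and $n/b$ grow.

\begin{theorem} \label{thm:lower}
Let $\mu=\min\{b,n/b\}$ exceed a sufficiently large constant.
A deterministic algorithm which determines \epsopt\ for every monotone $n\times n$ matrix, and which learns about the matrix only by evaluating entries, must in the worst case evaluate
\[
\Omega\!\left(b\,\log\frac{n}{b}\cdot\frac{\log\mu}{\log\log\mu}\right)
\]
entries.
For fixed $\gamma>0$ and $n^\gamma\le b\le n^{1-\gamma}$ this is $\Omega(b\log^2 n/\log\log n)$.
\end{theorem}

The algorithm may perform arbitrary computations on the values it sees.
We encode a long composition of nondecreasing functions in $E$, and an adversary makes each function a shift.
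Unless many of the shifts have been measured to $\Omega(\log\mu)$ bits, their small uncertainties add up to enough to move the solution into a region which has hardly been examined.
The adversary then starts again inside that region.

\subsection{Encoding a Composition}

Let $m=b-2$ and let $N$ be the largest odd integer $\le n/b$.
For $t\in\inter{0}{m}$ and $x\in\inter{0}{N\!-\!1}$ let $c(t,x)=tN+x+1$, which is at most $n-N$.
Let $f_1,\ldots,f_m$ be nondecreasing functions from \inter{0}{N\!-\!1} to itself, and let $F=f_m\circ\cdots\circ f_1$.
For every $x$, assign costs to intervals as follows:
\[
\begin{array}{lll}
\mbox{(a)} & \inter{1}{c(0,x)} & \mbox{has cost } x,\\
\mbox{(b)} & \inter{c(t\!-\!1,x)+1}{c(t,f_t(x))} & \mbox{has cost } 0, \mbox{ for } t\in\inter{1}{m},\\
\mbox{(c)} & \inter{c(m,x)+1}{n} & \mbox{has cost } N-1-x.
\end{array}
\]
In addition, singletons have cost 0 and \inter{1}{n} has cost $N$.
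For $i\le j$ let $E(i,j)$ be the least cost of a listed interval containing \inter{i}{j}.
This is a monotone integer matrix with zero diagonal.

The right ends of the intervals of type (b) are nondecreasing in their left ends.
Hence for an integer $\epsilon\in\inter{0}{N\!-\!1}$ the first greedy step ends at $c(0,\epsilon)$, and a greedy step from $c(t-1,x)$ ends at $c(t,f_t(x))$.
The last step reaches $n$ iff $N-1-F(\epsilon)\le\epsilon$.
Since $\epsilon+F(\epsilon)$ is strictly increasing,
\begin{equation} \label{eq:root}
\mbox{if } x+F(x)=N-1 \mbox{ then } \epsopt=x .
\end{equation}

An entry $E(i,j)$ depends on the functions only through whether an interval of type (b) contains \inter{i}{j}.
It suffices to check the last such interval starting at or before $i$, if there is one, and its $t$ and $x$ depend only on $i$.
Thus an evaluation can be simulated by one \textit{question} $(t,x,y)$, asking whether $f_t(x)\ge y$.
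We bound the number of questions needed.

\subsection{The Adversary's Answers}

Let $\lambda=\lfloor\frac{1}{16}\lg\min\{m,N\}\rfloor$ and $K=2^{8\lambda}$.
Then $\lambda=\Theta(\log\mu)$ and $K\le\sqrt{\min\{m,N\}}$.
The adversary works in rounds of $m\lambda$ questions.
At the start of a round it has an integer $Z$ and \textit{windows} $J_t=\inter{z_t\!-\!Z}{z_t\!+\!Z}\subseteq\inter{0}{N\!-\!1}$, for $t\in\inter{0}{m}$.
A question $(t,x,y)$ is \textit{live} if $x\in J_{t-1}$ and both $y-1$ and $y$ are in $J_t$.
The following hold:
\begin{enumerate}
\item[(i)] $z_0+z_m=N-1$.
\item[(ii)] Each $f_t$ has been fixed outside $J_{t-1}$, in such a way that every nondecreasing map from $J_{t-1}$ to $J_t$ completes it to a nondecreasing function.
\item[(iii)] Completing each $f_t$ by the translation of $J_{t-1}$ onto $J_t$ agrees with all earlier answers.
\item[(iv)] At most $m/4$ of the earlier questions are live.
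\end{enumerate}
Initially $Z$ and all $z_t$ equal $(N-1)/2$.
A round is played whenever $Z\ge8K$.
A question which is not live has the same answer for all completions in (ii), and it is given that answer.

During the round, measure positions in $J_t$ relative to $z_t$, so that each window is \inter{-Z}{Z}.
On its window $f_t$ will be a \textit{shift} by some integer $d_t$, meaning that $f_t(x)$ is the point of \inter{-Z}{Z} nearest to $x+d_t$.
A live question $(t,x,y)$ then asks whether $d_t\ge y-x$.

At the start of the round, divide \inter{0}{m} into \textit{groups} of consecutive indices, putting $t-1$ and $t$ together iff some earlier question about $f_t$ is live.
For such $t$ set $d_t=0$ and answer new questions accordingly.
By (iii), all answers from earlier rounds then remain correct however the other shifts are chosen.
By (iv) there are at least $3m/4+1$ groups.

Each group $G$ has an interval of integers $A_G$.
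Initially it is $\{0\}$ for the first and last groups, and \inter{0}{\lfloor Z/4\rfloor} for the others.
If $t-1$ and $t$ are in different groups, $G'$ and $G$ respectively, the adversary ensures that
\begin{equation} \label{eq:shifts}
\mbox{every shift $d_t=a-a'$ with $a\in A_G$ and $a'\in A_{G'}$ agrees with the answers about $f_t$.}
\end{equation}
Given a live question $(t,x,y)$, let $a$ and $a'$ be median elements of $A_G$ and $A_{G'}$.
If $a-a'\ge y-x$, it answers yes and keeps the elements $\ge a$ of $A_G$ and the elements $\le a'$ of $A_{G'}$.
Otherwise it answers no and keeps the elements $\le a$ of $A_G$ and the elements $\ge a'$ of $A_{G'}$.
This preserves (\ref{eq:shifts}).
We say that the two groups have been \textit{hit}.
Each keeps at least half of its interval.

\subsection{Moving the Windows}

Suppose the round has ended, or the algorithm has stopped during it.
Call a group \textit{loose} if it is neither first nor last and was hit at most $8\lambda$ times.
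There were at most $2m\lambda$ hits, so at most $m/4$ groups were hit more often than that, and at least $m/2-1$ groups are loose.
A loose group has $|A_G|\ge Z/(4K)\ge2$, and hence $|A_G|-1\ge Z/(8K)$.

A \textit{ramp} is a run of consecutive groups which begins and ends with a loose group and contains exactly $8K$ loose groups.
Since $K\le\sqrt m$ and $\mu$ is large, there are $16\lambda$ disjoint ramps.
Charge each live question $(t,x,y)$, from this or an earlier round, to the group containing $t-1$.
There are at most $m/4+m\lambda\le2m\lambda$ such questions, so some ramp is charged at most $m/8$ of them.
Fix this ramp.

Let $Z'=\lfloor Z/(96\lambda)\rfloor$, which is positive because $8K\ge96\lambda$.
The \textit{heights} are the $16\lambda$ numbers $h=i(2Z'+1)$, $0\le i<16\lambda$.
Each is at most $Z/2$.
For each height $h$ we construct shifts agreeing with all of the answers.
For the loose groups in the ramp choose $a_G\le a'_G$ in $A_G$ so that the differences $a'_G-a_G$ sum to $2h$.
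This is possible since each difference can be any integer from 0 to $|A_G|-1$, and these limits sum to at least $Z$.
For all other groups let $a_G=a'_G=\min A_G$.
For $t\in G$ define
\[
x_t \;=\; h+a_G-\sum_{H \mathrm{\ before\ } G}(a'_H-a_H),
\]
and let $d_t=x_t-x_{t-1}$ for $t\ge1$.
If $t-1$ and $t$ are in the same group then $d_t=0$.
If they are in consecutive groups $G'$ and $G$ then $d_t=a_G-a'_{G'}$.
By (\ref{eq:shifts}) these shifts agree with all of the answers.
Further, $x_0=h$, $x_m=-h$, and $|x_t|\le3Z/4$ for all $t$, so $f_t$ maps $x_{t-1}$ to $x_t$.

In the original coordinates this says $F(z_0+h)=z_m-h$.
By (i) and (\ref{eq:root}), $\epsopt=z_0+h$.
Different heights give different values of \epsopt, so a correct algorithm cannot have stopped.

To start the next round we select a height and use the windows $J'_t$ with center $z_t+x_t$ and radius $Z'$.
Since $Z'\le Z/4$ we have $J'_t\subseteq J_t$, and the shift by $d_t$ translates $J'_{t-1}$ onto $J'_t$.
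Fix $f_t$ to equal this shift on $J_{t-1}\setminus J'_{t-1}$.
Then (i), (ii) and (iii) hold for the new windows, whichever height is selected.

For (iv), note that a question live for the new windows was live for the old ones.
If its index $t-1$ is in a group $G$ outside the ramp, then $x_{t-1}=h+\min A_G$ when $G$ is before the ramp, and $x_{t-1}=-h+\min A_G$ when it is after.
The windows $J'_{t-1}$ for different heights are therefore disjoint, and the question stays live for at most one height.
Select a height for which at most $2m\lambda/(16\lambda)=m/8$ of these questions stay live.
Adding the at most $m/8$ questions charged to the ramp gives (iv).

Finally, $Z'\ge Z/(192\lambda)$, the initial radius is $(N-1)/2$, and rounds continue at least as long as $Z\ge8\sqrt N$.
There are thus $\Omega(\log N/\log\lambda)$ rounds, each with $m\lambda$ questions.
This completes the proof of Theorem~\ref{thm:lower}.

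\section{Final Comments}

We have shown that $O(b\log 2b\,\log^2 n)$ interval errors suffice to determine an optimal $b$-step approximation.
A single approximation of arbitrary unprocessed data still requires reading all of it, so the gain is for repeated queries, for sorted unweighted values, and for errors which are expensive to evaluate.
The proof of Theorem~\ref{thm:search} never uses the fact that different steps share the same matrix.
It therefore also holds when step $t$ has its own monotone matrix and steps may be empty, as when a chain of tasks is divided among processors of different speeds in a fixed order.

The weighted structure in Theorem~\ref{thm:queries} also finds the reduced isotonic regression~\cite{Stout} of any interval, i.e., its best nondecreasing $b$-step approximation, in $O(b\log^3 n)$ time.
Let $\epsilon_\mathrm{iso}$ be the least $\epsilon\ge0$ such that $y_i-\epsilon/w_i\le y_j+\epsilon/w_j$ for all $i\le j$ in the interval.
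No nondecreasing $b$-step function has error less than $\epsilon=\max\{\epsilon_\mathrm{iso},\epsopt\}$.
To attain this error, take the steps $S_1,S_2,\ldots$ of an optimal approximation and give $S_t$ the value $\max_{u\le t}D_{S_u}(\epsilon)$.
These values are nondecreasing, and the one for $S_t$ lies in $[D_{S_t}(\epsilon),U_{S_t}(\epsilon)]$.

To find $\epsilon_\mathrm{iso}$, decompose the interval into $O(\log n)$ nodes of the tree.
Take the largest of the nodes' own values of $\epsilon_\mathrm{iso}$ and, for each node $S$ to the left of a node $S'$, the least $\epsilon\ge0$ with $D_S(\epsilon)\le U_{S'}(\epsilon)$.
Each of the latter takes $O(\log n)$ time by simultaneous binary search.
If $\alpha$ and $\beta$ are median remaining breakpoints of $D_S$ and $U_{S'}$, then it is at most $\max\{\alpha,\beta\}$ when $D_S(\alpha)\le U_{S'}(\beta)$ and otherwise exceeds $\min\{\alpha,\beta\}$, so half of one list is eliminated.
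The nodes' own values are precomputed from their children in the same way.

For $n^\gamma\le b\le n^{1-\gamma}$ a factor of $O(\log n\log\log n)$ remains between Theorems~\ref{thm:search} and~\ref{thm:lower}.
The lower bound does not cover randomized algorithms, nor algorithms which exploit the fact that $E$ comes from data, and we do not know whether either can do better on real inputs.

\end{document}
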